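# SGD based on Incomplete $U$-statistics: Dimension-Free Generalization and a Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When the empirical risk is a $U$-statistic, Stochastic Gradient Descent (SGD) can be run on $B$ randomly drawn tuples per iteration. Papa, Clémençon and Bellet bounded its excess risk by an optimization term plus a VC term of order $\sqrt{V\log n/n}$. For smooth $\alpha$-strongly convex kernels of any degree, we prove a dimension-free bound of order $(v_{\mathbf n}+\sigma^2/(BT))/\alpha$ after $T$ iterations, up to a transient term. Here $v_{\mathbf n}$ and $\sigma^2$ are the variances, at the optimum, of the complete $U$-statistic gradient and of the gradient on one tuple. The bound holds once $\alpha$ exceeds a constant multiple of an explicit threshold, which depends on the smoothness of the partial averages of the kernel. This threshold can be polynomially smaller than the one arising from stability analysis. We prove that it is sharp for all degrees, sample sizes and smoothness constants. We also treat kernels that are merely convex.

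## 1 Introduction

Ranking, metric learning and similarity learning all rely on losses evaluated on tuples of observations. The empirical risk is then a $U$-statistic, with far too many terms for exact gradient descent. Papa, Clémençon and Bellet [1] analyzed SGD when each gradient estimate is an *incomplete $U$-statistic* built from $B$ tuples drawn with replacement (see also [2]). For $l$-smooth, $\alpha$-strongly convex problems and step sizes $\gamma_1/t^\beta$, their Theorem 2 bounds the expected excess risk by a multiple of

$$\frac{\sup_\theta\sigma_\theta^2}{Bt^\beta}+\sqrt{\frac{V\log(1+\kappa)}{\kappa}},\tag{1}$$

and gives a companion deviation bound. Here $\sigma^2_\theta$ is the gradient variance on one tuple, $V$ is a VC dimension, and $\kappa$ is the largest number of disjoint tuples in the data.

Later work removed the VC dimension through algorithmic stability [3, 4], adapted to pairs in [5, 6, 7, 8]. The closest results to ours are those of Lei, Liu and Ying [7]. For smooth pairwise losses they obtain $O(1/(\alpha n))$ in the strongly convex case. In the convex case they obtain $O(1/\sqrt n)$, or $O(1/n)$ when the minimal risk is $O(1/n)$. Li and Liu [9] reach $O(1/n^2)$ under gradient domination and low noise, for sample sizes that exceed the parameter dimension. For ordinary sample means, fast deviation bounds are given in [10] and, without logarithmic loss, in [11].

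These bounds for pairs have the same form as those for $n$ independent losses. Noise enters at best through $\sigma^2/n$, and in the stability bounds smoothness enters through $l/n$. Yet a $U$-statistic of degree $d$ has order $n^d$ terms. We determine how much SGD gains from them.

Our main result replaces $\sigma^2/n$ by the exact variance $v_{\mathbf n}$, and $l/n$ by a *critical curvature* $\lambda_{\mathbf n}$. For pairs,

$$\lambda_n=\min\Big\{l_0,\ \frac{\max(l_1,\sqrt{l_0l_2})}{n}\Big\},\tag{2}$$

where $l_2$, $l_1$ and $l_0$ are the smoothness constants of the kernel, of its average over one argument, and of the true risk. We then show that the worst-case excess risk is of order $v_{\mathbf n}/\alpha$ at convergence if and only if $\lambda_{\mathbf n}/\alpha$ stays bounded. In particular, the geometric mean in (2) cannot be removed. The upper bound comes from resampling a tuned fraction of the data, where stability arguments resample one observation.

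Section 2 sets out the framework. Section 3 develops the resampling analysis, and Section 4 derives the generalization bounds. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the Appendix.

## 2 Background and Problem Setup

Norms are Euclidean, and a function is $c$-smooth if its gradient is $c$-Lipschitz. For multi-indices, $|\mathbf j|=\sum_kj_k$ and $\mathbf n^{\mathbf j}=\prod_kn_k^{j_k}$, and inequalities are coordinatewise.

### 2.1 $U$-statistics and Partial Smoothness: Definition and Examples

The data $S$ consist of $K$ independent i.i.d. samples of sizes $\mathbf n=(n_1,\dots,n_K)$. A set $A$ of observation labels has *type* $\mathbf j$ if it contains $j_k$ labels from sample $k$, and $X_A$ denotes the corresponding observations. Fix degrees $\mathbf d$ with $1\le d_k\le n_k$. Let $d=|\mathbf d|$, let $\kappa=\min_k\lfloor n_k/d_k\rfloor$, and let $\Lambda$ be the collection of sets of type $\mathbf d$. The letter $C$ denotes constants depending only on $d$, which may change from line to line.

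The kernel $H(x;\theta)$, $\theta\in\mathbb R^q$, is integrable and symmetric within each of its $K$ blocks of arguments. The true and empirical risks are

$$L(\theta)=\mathbb E H(X_I;\theta),\qquad \widehat L_{\mathbf n}(\theta)=\frac1{\#\Lambda}\sum_{I\in\Lambda}H(X_I;\theta).$$

We make two assumptions throughout.

**A₁** Each $H(x;\cdot)$ is differentiable and $\alpha$-strongly convex, with $\alpha\ge0$. The risk $L$ has a minimizer $\theta^*$, and $\sigma^2=\mathbb E\|\nabla H(X_I;\theta^*)\|^2$ is finite.

**A₂** There are positive numbers $(l_{\mathbf j})_{\mathbf 0\le\mathbf j\le\mathbf d}$, nondecreasing in $\mathbf j$, such that $\theta\mapsto\mathbb E[H(X_I;\theta)\mid X_J]$ is almost surely $l_{\mathbf j}$-smooth whenever $J\subset I\in\Lambda$ and $J$ has type $\mathbf j$.

We call $(l_{\mathbf j})$ a *profile*, and write $l=l_{\mathbf d}$, $l_0=l_{\mathbf 0}$ and $l_J=l_{\mathbf j}$. Every $l$-smooth kernel admits the constant profile, so A₂ adds nothing to the smoothness assumption of [1]. Strong convexity is imposed in [1] on $\widehat L_{\mathbf n}$. Requiring it for all $\mathbf n$, including $\mathbf n=\mathbf d$, amounts to requiring it of the kernel.

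**Definition 1.** *The critical fraction and the critical curvature are*

$$p_{\mathbf n}=\min\Big\{1,\ \max_{\mathbf 0\ne\mathbf j\le\mathbf d}\Big(\frac{l_{\mathbf j}}{l_0\,\mathbf n^{\mathbf j}}\Big)^{1/|\mathbf j|}\Big\},\qquad\lambda_{\mathbf n}=l_0\,p_{\mathbf n}.\tag{3}$$

We always have $p_{\mathbf n}n_k\ge1$ and $\lambda_{\mathbf n}\le l/\min_kn_k$.

**Pairwise learning.** For $K=1$ and $d=2$, Definition 1 reduces to (2).

**Multilinear scores.** Let $d_k=1$ and $n_k=n$ for all $k$. Suppose the $k$-th argument carries a feature vector $u_k\in\mathbb R^m$ with $\|u_k\|^2\le m$ and $\mathbb Eu_ku_k^T\preceq\mathrm{Id}$. Consider

$$H(x;\theta)=\varphi_x\big(\langle\theta,u_1\otimes\cdots\otimes u_K\rangle\big)+\tfrac\alpha2\|\theta\|^2,\qquad0\le\varphi_x''\le1,\quad\alpha\le1.$$

The case $K=2$ is bilinear similarity learning. The Hessian is at most $\bigotimes_ku_ku_k^T+\mathrm{Id}$, so $l_{\mathbf j}=2m^{|\mathbf j|}$ is a profile. Hence $\lambda_{\mathbf n}\le2m/n$, whereas $l/n=2m^K/n$.

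### 2.2 SGD with Incomplete Gradient Estimates

Starting from a deterministic $\theta_1$, with $R=\|\theta_1-\theta^*\|$, the algorithm of [1] iterates

$$\theta_{t+1}=\theta_t-\frac{\gamma_t}B\sum_{b=1}^B\nabla H(X_{I_{t,b}};\theta_t),\tag{4}$$

where the $I_{t,b}$ are i.i.d. uniform on $\Lambda$ and independent of the data. We write $\mathcal E(\theta)=\mathbb E[L(\theta)-L(\theta^*)]$, with expectation over both the data and the draws. Set

$$v_{\mathbf n}=\mathbb E\|\nabla\widehat L_{\mathbf n}(\theta^*)\|^2,\qquad v_{\mathbf n,T}=v_{\mathbf n}+\frac{\sigma^2}{BT}.$$

A $U$-statistic is an average of means of $\kappa$ independent terms [12], so $v_{\mathbf n}\le\sigma^2/\kappa$. It can be much smaller. Take unregularized bilinear least squares with response $u_1^T\theta^*u_2+\epsilon_1\epsilon_2$, where $\epsilon_k$ is a centered coordinate of the $k$-th argument, independent of $u_k$. Then $v_{\mathbf n}=\sigma^2/(n_1n_2)$.

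## 3 A Performance Analysis based on Partial Resampling

In this section and in the proofs, we translate so that $\theta^*=0$, and abbreviate $p=p_{\mathbf n}$, $\lambda=\lambda_{\mathbf n}$, $v=v_{\mathbf n}$. Put

$$\xi_I=\nabla H(X_I;0),\qquad D_I(\theta)=H(X_I;\theta)-H(X_I;0)-\langle\xi_I,\theta\rangle\ge0,$$

and let $\widehat\xi$ and $\widehat D$ be their averages over $\Lambda$. Then $\mathbb E\xi_I=0$, and $D(\theta):=\mathbb ED_I(\theta)=L(\theta)-L(0)$ for fixed $\theta$.

### 3.1 Sensitivity of a Learning Rule

A *rule* is a square integrable vector $f=f(S,\omega)$, where $\omega$ is auxiliary randomness independent of $S$. Let $M$ contain each label independently with probability $p$. Let $S'$ be obtained from $S$ by replacing $X_M$ with an independent copy, and write $f'=f(S',\omega)$. Define

$$\mathcal V(f,g)=\frac1{2p}\mathbb E\langle f-f',g-g'\rangle,\qquad\mathcal V(f)=\mathcal V(f,f).$$

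This is a normalized noise sensitivity, a standard notion on product spaces [13, Chapter 8]. For fixed $\omega$, the Hoeffding decomposition writes $f=\sum_Af_A$ with orthogonal terms, where $f_A$ depends only on $X_A$ and has mean zero in each of these observations. Since $\mathbb E[f_A'\mid S,\omega,M]=f_A\,\mathbb I\{A\cap M=\emptyset\}$,

$$p\,\mathcal V(f)=\sum_A\big(1-(1-p)^{|A|}\big)\mathbb E\|f_A\|^2\ \ge\ \frac12\sum_A\min(1,p|A|)\,\mathbb E\|f_A\|^2.\tag{5}$$

For $I\in\Lambda$, let $f^I$ be the expectation of $f'$ given $S$, $\omega$ and the event $\{M\cap I\ne\emptyset\}$.

**Proposition 1.** *If $p<1$, every rule $f$ satisfies*

$$\mathbb ED(f)\le2\,\mathbb E\widehat D(f)+C\lambda\mathcal V(f),\tag{6}$$

$$\frac1{\#\Lambda}\sum_{I\in\Lambda}\mathbb ED_I(f^I)\le2\,\mathbb ED(f)+C\lambda\mathcal V(f).\tag{7}$$

Inequality (6) says that rules with low sensitivity generalize. Inequality (7) will control the tuples hit by the resampling. It is essential there that $f'$ is averaged before the loss is evaluated, because averaging damps the high-order terms $f_A$.

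### 3.2 A One-Step Inequality

We track the distance to the optimum and the sensitivity in a single potential.

**Proposition 2.** *There are $\eta>0$ and $C_0\ge1$, depending only on $d$, with the following property. Let $r_t^2=\mathbb E\|\theta_t\|^2+\eta\mathcal V(\theta_t)$, the second term being omitted if $p=1$. If $\gamma_t\le1/(4l)$, then*

$$r_{t+1}^2\le\Big(1-\frac{\alpha\gamma_t}2+C_0\lambda\gamma_t\Big)r_t^2-\frac{\gamma_t}4\mathcal E(\theta_t)+3\gamma_t\sqrt v\,r_t+4\gamma_t^2\Big(v+\frac{\sigma^2}B\Big).\tag{8}$$

The term $\mathcal E(\theta_t)$ in (8) is the true excess risk, so no uniform deviation bound will be needed.

## 4 Generalization Bounds

Summing (8) gives our main result.

**Theorem 1.** *Assume A₁ and A₂, and let $B,T\ge1$.*

1. *Suppose $\alpha\ge8C_0\lambda_{\mathbf n}$. Let $t_0=32l/\alpha$ and $\gamma_t=8/(\alpha(t+t_0))$. Let $\bar\theta_T$ be the average of $\theta_1,\dots,\theta_T$ with weights proportional to $t+t_0-1$. Then*

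$$\mathcal E(\bar\theta_T)\le\mathcal B_T:=\frac{256}\alpha\Big(v_{\mathbf n}+\frac{\sigma^2}{BT}+\frac{4l^2R^2}{T^2}\Big),\tag{9}$$

$$\mathcal E(\theta_{T+1})\le2\,\mathbb E\big[\widehat L_{\mathbf n}(\theta_{T+1})-\min\widehat L_{\mathbf n}\big]+C\mathcal B_T.\tag{10}$$

2. *Let $\alpha\ge0$ be arbitrary. Take a constant step $\gamma\le1/(4l)$ with $\tau=\gamma T\le1/(C_0\lambda_{\mathbf n})$, and let $\bar\theta_T$ be the uniform average. Then $\mathcal E(\bar\theta_T)\le30R^2/\tau+210\,\tau v_{\mathbf n,T}$. For $R>0$, the choice $\tau=\min\{T/(4l),\,1/(C_0\lambda_{\mathbf n}),\,R/\sqrt{v_{\mathbf n,T}}\}$ gives*

$$\mathcal E(\bar\theta_T)\le C\Big(\frac{lR^2}T+\lambda_{\mathbf n}R^2+R\sqrt{v_{\mathbf n}+\frac{\sigma^2}{BT}}\Big).\tag{11}$$

Compared with (1), the bound (9) needs neither a VC assumption nor a bounded kernel. It measures the variance only at $\theta^*$, and its estimation term is at most of order $1/\kappa$.

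With the constant profile and the crude estimate $v_{\mathbf n}\le\sigma^2/\kappa$, Theorem 1 recovers the smooth-case rates of [7], now for every $K$ and $\mathbf d$. It goes beyond them in two ways.

First, the sample size requirement drops. For multilinear scores, (9) holds once $n\gtrsim m/\alpha$, whereas the condition $\alpha\gtrsim l/n$ means $n\gtrsim m^K/\alpha$. In the convex case, the term $m^KR^2/n$ becomes $mR^2/n$.

Second, the rates improve when the gradient at the optimum is degenerate. If $v_{\mathbf n}=O(n^{-2})$ and $T$ is large enough, (9) is $O(n^{-2})$ and (11) is $O(n^{-1})$. This requires neither $\sigma^2$ nor the minimal risk to be small.

**Remark 1.** The proof only uses that each batch is drawn independently of the data and of the past, and that each of its tuples is uniform on $\Lambda$. It therefore also covers the other estimator discussed in [1], the complete $U$-statistic on subsamples of sizes $\mathbf n'$. In that case $\sigma^2/B$ is replaced by $v_{\mathbf n'}-v_{\mathbf n}$.

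If constants may depend on $l$ and $\alpha$, as they do in [1], no threshold is needed. The next result improves both parts of Theorem 2 of [1] for the iterates and step sizes used there. Its proof combines standard arguments [14, 15], and we include it to complete the comparison.

**Proposition 3.** *Let $\alpha>0$ and $\gamma_t=\gamma_1/t^\beta$, where either $1/2<\beta<1$, or $\beta=1$ and $2\alpha\gamma_1>1$. There are $C'$ and $\beta'>1$, depending only on $l,\alpha,\gamma_1,\beta$, such that for all $\mathbf n$, $B$ and $t$,*

$$\mathcal E(\theta_t)\le C'\Big(v_{\mathbf n}+\frac{\sigma^2}{Bt^\beta}+\frac{R^2}{t^{\beta'}}\Big).$$

*If moreover $\|\nabla H(\cdot\,;\theta^*)\|\le G$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(\theta_t)-L(\theta^*)\le C'\Big(G^2\log\frac e\delta\,\Big(\frac1\kappa+\frac1{Bt^\beta}\Big)+\frac{R^2}{t^{\beta'}}\Big).$$

## 5 Lower Bounds

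Both the variance terms and the threshold in the first part of Theorem 1 are sharp.

**Theorem 2.** *Fix any $K$, $\mathbf d$ and $\mathbf n$, any profile, and any $0<\alpha\le l_0/6$. Let $\bar\theta_T$ be computed as in part 1 of Theorem 1.*

1. *For every centered, square integrable, block-symmetric vector kernel $\xi$, there is a problem satisfying A₁ and A₂ with $\nabla H(\cdot\,;\theta^*)=\xi$ such that, for $\theta_1=\theta^*$ and $T\ge3t_0$,*

$$\mathcal E(\bar\theta_T)\ge\frac1{16\alpha}\Big(v_{\mathbf n}+\frac{\sigma^2}{BT}\Big).$$

2. *There is a finite-dimensional problem satisfying A₁ and A₂, with $v_{\mathbf n}>0$, whose empirical minimizer $\theta^*_{\mathbf n}$ satisfies*

$$\lim_{T\to\infty}\mathcal E(\bar\theta_T)=\mathcal E(\theta^*_{\mathbf n})\ge\frac cK\cdot\frac{\lambda_{\mathbf n}}\alpha\cdot\frac{v_{\mathbf n}}\alpha,\tag{12}$$

*where $c>0$ is absolute. Moreover $\mathcal E(\theta_T)$ has the same limit for any $B$ and any steps with $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.*

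Thus the worst-case ratio of the limiting excess risk to $v_{\mathbf n}/\alpha$ is at most $256$ when $\alpha\ge8C_0\lambda_{\mathbf n}$, and it diverges as $\alpha/\lambda_{\mathbf n}\to0$. No threshold of smaller order is possible, whichever multi-index attains the maximum in (3).

The construction makes the minimizer memorize the sample in a very high-dimensional space. This idea comes from lower bounds for stochastic convex optimization [15, 16]; see also [17]. The added difficulty here is that the kernel must be smooth and its partial averages much smoother.

## 6 Conclusion and Perspectives

For SGD based on incomplete $U$-statistics, the variance $v_{\mathbf n}+\sigma^2/(BT)$ sets the size of the excess risk, and the critical curvature $\lambda_{\mathbf n}$ sets the strong convexity needed to attain it. Both are sharp up to constants depending on the degree.

Some questions remain open. Theorem 1 holds in expectation, and we do not have a deviation bound with constants free of $l/\alpha$ at the same threshold. Theorem 2 concerns SGD and empirical risk minimization, and leaves open what other algorithms can achieve. We also do not claim that the term $\lambda_{\mathbf n}R^2$ in (11) is optimal.

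## Appendix - Technical Proofs

We use the following standard facts [18]. If $F$ is convex and $c$-smooth, then $\|\nabla F(a)-\nabla F(b)\|^2\le c\langle\nabla F(a)-\nabla F(b),a-b\rangle$ (co-coercivity). If in addition $F\ge0$, then

$$\|\nabla F(a)\|^2\le2cF(a),\qquad\text{and hence}\qquad F(a+u)\le2F(a)+c\|u\|^2.\tag{13}$$

For $J\subset I$, let $D_J(\theta)=\mathbb E[D_I(\theta)\mid X_J]$. This function is nonnegative, convex and $l_J$-smooth. It does not depend on the choice of $I\supset J$, and $D_\emptyset=D$. Gradients commute with these expectations because $\|\nabla D_I(\theta)\|\le l\|\theta\|$. When $p<1$, Definition 1 gives

$$l_{\mathbf j}\le l_0\prod_k(pn_k)^{j_k}\qquad\text{for all }\mathbf j\le\mathbf d.\tag{14}$$

### Proof of Proposition 1

*Proof of (6).* Let $m_k=\max(d_k,\lceil pn_k\rceil)\le n_k$. Since $pn_k\ge1$, we have $pn_k\le m_k\le2dpn_k$. Draw a uniform set $P$ of type $(m_1,\dots,m_K)$, independently of everything else. Let $a$ be obtained from $f$ by integrating out $X_P$. By (5),

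$$\Delta:=\mathbb E\|f-a\|^2=\sum_A\mathbb P(A\cap P\ne\emptyset)\,\mathbb E\|f_A\|^2\le\sum_A\min(1,2dp|A|)\,\mathbb E\|f_A\|^2\le4dp\mathcal V(f).$$

Let $U$ be the average of the $D_I$ over $I\in\Lambda$ with $I\subset P$. Then $\mathbb EU(f)=\mathbb E\widehat D(f)$. Given $P$, the vector $a$ is independent of $X_P$, so $\mathbb EU(a)=\mathbb ED(a)$.

Condition on $(P,a)$. For $I,I'\subset P$, conditioning further on $X_{I\cap I'}$ and using (13) gives

$$\mathbb E\langle\nabla D_I(a),\nabla D_{I'}(a)\rangle=\mathbb E\|\nabla D_{I\cap I'}(a)\|^2\le2l_{I\cap I'}D(a).$$

A given $J\subset I$ of type $\mathbf j$ lies in a uniform $I'\subset P$ with probability at most $\prod_k(d/m_k)^{j_k}$. By (14), the average of $l_{I\cap I'}$ over $I'$ is therefore at most $l_0\sum_{J\subset I}d^{|J|}=(1+d)^dl_0$. Removing the conditioning, we get $\mathbb E\|\nabla U(a)\|^2\le2(1+d)^dl_0\,\mathbb ED(a)$.

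Convexity and the Cauchy–Schwarz inequality now give

$$\mathbb E\widehat D(f)\ge\mathbb ED(a)+\mathbb E\langle\nabla U(a),f-a\rangle\ge\tfrac12\mathbb ED(a)-(1+d)^dl_0\Delta.$$

Since $\mathbb E[f-a\mid a]=0$ and $D$ is $l_0$-smooth, we also have $\mathbb ED(f)\le\mathbb ED(a)+l_0\Delta/2$. As $l_0\Delta\le4d\lambda\mathcal V(f)$, (6) follows.

*Proof of (7).* Fix $I$. We have $f^I=\sum_Aw_Af_A$, where

$$w_A=\mathbb P(A\cap M=\emptyset\mid M\cap I\ne\emptyset)\le(1-p)^{|A\setminus I|}\le e^{d-p|A|}.$$

The first inequality is an equality when $A\cap I=\emptyset$. For $J\subset I$, set $b_J=\sum_{A:\,A\cap I=J}w_Af_A$, which does not depend on $X_{I\setminus J}$. The term $b_\emptyset$ is the conditional mean of $f$ after resampling $M\cup I$, so $\mathbb ED(b_\emptyset)\le\mathbb ED(f)$ by Jensen's inequality.

With $s=2^d-1$, write $f^I=s^{-1}\sum_{\emptyset\ne J\subset I}(b_\emptyset+sb_J)$. Integrating out $X_{I\setminus J}$ and applying (13),

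$$\mathbb ED_I(b_\emptyset+sb_J)=\mathbb ED_J(b_\emptyset+sb_J)\le2\,\mathbb ED(b_\emptyset)+s^2l_J\,\mathbb E\|b_J\|^2.$$

By convexity of $D_I$ and orthogonality,

$$\mathbb ED_I(f^I)\le2\,\mathbb ED(f)+C\sum_{A:\,A\cap I\ne\emptyset}l_{A\cap I}\,e^{-2p|A|}\,\mathbb E\|f_A\|^2.$$

Now let $I$ be uniform on $\Lambda$. For $J$ of type $\mathbf j\le\mathbf d$, (14) gives $l_J\,\mathbb P(J\subset I)\le l_0(dp)^{|J|}$. A set $A$ has at most $|A|^i$ subsets of size $i$. After averaging over $I$, the coefficient of $\mathbb E\|f_A\|^2$ is therefore at most

$$Cl_0\,e^{-2p|A|}\sum_{i=1}^d(dp|A|)^i\le Cl_0\min(1,p|A|).$$

We conclude by (5). ∎

### Proof of Proposition 2

Suppose first that $p<1$. Write $f=\theta_t$, $\gamma=\gamma_t$ and $r=r_t$. On rules, use the inner product $\langle f,g\rangle_*=\mathbb E\langle f,g\rangle+\eta\mathcal V(f,g)$, with $\eta$ chosen below. The drawn tuples are part of $\omega$, so the runs on $S$ and $S'$ use the same labels, as in the coupling of [3].

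The update is $\theta_{t+1}=f-\gamma(\bar g+\Xi_t)$, where $\bar g$ and $\Xi_t$ are the batch averages of $\nabla D_I(f)$ and $\xi_I$. Let $I=I_{t,1}$ and $g=\nabla D_I(f)$. Then $\langle\bar g,f\rangle_*=\langle g,f\rangle_*$ and $\|\bar g\|_*\le\|g\|_*$, so

$$r_{t+1}^2\le r^2+\big[-2\gamma\langle g,f\rangle_*+2\gamma^2\|g\|_*^2\big]+\big[-2\gamma\langle\Xi_t,f\rangle_*+2\gamma^2\|\Xi_t\|_*^2\big].\tag{15}$$

*The first bracket.* Let $h=\mathbb E\langle g,f\rangle$. Since $D_I(0)=0$ and $\nabla D_I(0)=0$,

$$h\ge\mathbb E\widehat D(f),\qquad h\ge\alpha\,\mathbb E\|f\|^2,\qquad\mathbb E\|g\|^2\le lh.\tag{16}$$

The event $\Omega=\{M\cap I\ne\emptyset\}$ has probability $\pi=1-(1-p)^d\le dp$. It is independent of $(S,\omega)$, and also of $(S',\omega)$. Put

$$k=\frac1{2p}\mathbb E\big[\mathbb I_{\Omega^c}\langle g-g',f-f'\rangle\big].$$

On $\Omega^c$, the vectors $g$ and $g'$ are gradients of the same function at $f$ and $f'$. Hence $k\ge0$, and co-coercivity and strong convexity apply there. On $\Omega$, any rule $u$ satisfies $\mathbb E[\mathbb I_\Omega\|u-u'\|^2]\le4\pi\mathbb E\|u\|^2$. Together with (16), these facts give

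$$\mathcal V(g)\le lk+2dlh,\qquad\alpha\mathcal V(f)\le k+2dh.\tag{17}$$

Given $(M,\omega)$, the pair $(S,S')$ is exchangeable. Using this, then convexity and $D_I\ge0$,

$$\mathcal V(g,f)-k=\frac1p\mathbb E\big[\mathbb I_\Omega\langle g,f-f'\rangle\big]=\frac\pi p\,\mathbb E\langle\nabla D_I(f),f-f^I\rangle\ge-d\,\mathbb ED_I(f^I).$$

The tuple $I$ is independent of the data and of the earlier draws. So (7), (6) and (16) yield a constant $C_1\ge2d$, depending only on $d$, such that

$$\mathcal V(g,f)\ge k-C_1\big(h+\lambda\mathcal V(f)\big).$$

Choose $\eta=1/(8C_1)$. Since $\eta\mathcal V(f)\le r^2$ and $2d\eta\le1/8$,

$$\langle g,f\rangle_*\ge\tfrac78h+\eta k-C_1\lambda r^2,\qquad\|g\|_*^2\le l\big(\tfrac98h+\eta k\big).$$

Using $\gamma l\le1/4$ and then (17), the first bracket in (15) is at most

$$\gamma\big(-\tfrac98h-\eta k+2C_1\lambda r^2\big)\le\gamma\big(-h-\alpha\eta\mathcal V(f)+2C_1\lambda r^2\big).$$

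Splitting $h$ into halves and applying (16) and (6) gives $h\ge\frac\alpha2\mathbb E\|f\|^2+\frac14\mathcal E(f)-C\lambda\mathcal V(f)$. For a suitable $C_0\ge1$, the first bracket is therefore at most

$$\gamma\big(-\tfrac\alpha2r^2-\tfrac14\mathcal E(f)+C_0\lambda r^2\big).\tag{18}$$

*The second bracket.* The rules $\Xi_t$ and $\widehat\xi$ have Hoeffding components only on sets with $|A|\le d$. For any such rule, the identity in (5) gives $\|u\|_*^2\le(1+\eta d)\mathbb E\|u\|^2\le2\mathbb E\|u\|^2$. Averaging over the current batch,

$$|\langle\Xi_t,f\rangle_*|=|\langle\widehat\xi,f\rangle_*|\le\sqrt{2v}\,r,\qquad\mathbb E\|\Xi_t\|^2=v+\frac{\sigma^2-v}B.$$

The second bracket is thus at most $3\gamma\sqrt v\,r+4\gamma^2(v+\sigma^2/B)$, which proves (8).

If $p=1$, use (15) with $\eta=0$. By (16), the first bracket is at most $-\frac32\gamma\alpha r^2$. This is at most (18), because $\mathcal E(f)\le l_0r^2/2=\lambda r^2/2$. The second bracket is bounded as before. ∎

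### Proof of Theorem 1

Since $\theta_1$ is deterministic, $r_1=R$.

*Part 1.* We have $\gamma_t\le1/(4l)\le1/(4\alpha)$ and $3\sqrt v\,r\le\alpha r^2/8+18v/\alpha$. Hence (8) gives

$$r_{t+1}^2\le\Big(1-\frac{\alpha\gamma_t}4\Big)r_t^2-\frac{\gamma_t}4\mathcal E(\theta_t)+\frac{19\gamma_tv}\alpha+\frac{4\gamma_t^2\sigma^2}B.$$

We use the weighted telescoping of [19]. With $s=t+t_0$, multiply by $\alpha s(s-1)/2$:

$$\frac\alpha2s(s-1)r_{t+1}^2+(s-1)\mathcal E(\theta_t)\le\frac\alpha2(s-1)(s-2)r_t^2+\frac{76(s-1)v}\alpha+\frac{128\sigma^2}{\alpha B}.$$

The total weight $W=\sum_{t\le T}(t+t_0-1)$ lies between $T^2/2$ and $(T+t_0)(T+t_0-1)/2$. Summing over $t$, dividing by $W$ and applying Jensen's inequality,

$$\alpha r_{T+1}^2+\mathcal E(\bar\theta_T)\le\frac{\alpha t_0^2R^2}{T^2}+\frac{76v}\alpha+\frac{256\sigma^2}{\alpha BT}\le\mathcal B_T.$$

This proves (9). For (10), note that $8\lambda\le\alpha\le l_0$ forces $p<1$. With $f=\theta_{T+1}$,

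$$\mathbb E\widehat D(f)\le\mathbb E\big[\widehat L_{\mathbf n}(f)-\min\widehat L_{\mathbf n}\big]+\sqrt v\,r_{T+1}.$$

Insert this in (6), and use $2\sqrt v\,r_{T+1}\le v/\alpha+\alpha r_{T+1}^2$ and $\lambda\mathcal V(f)\le\alpha r_{T+1}^2/\eta$.

*Part 2.* Use $C_0\lambda\gamma\le1/T$ and $3\sqrt v\,r\le r^2/\tau+9\tau v/4$ in (8):

$$r_{t+1}^2\le(1+2/T)r_t^2-\tfrac\gamma4\mathcal E(\theta_t)+7\gamma\tau v_{\mathbf n,T}.$$

Multiply by $(1+2/T)^{-t}\in[e^{-2},1]$ and sum over $t\le T$. This gives $T^{-1}\sum_t\mathcal E(\theta_t)\le4e^2(R^2/\tau+7\tau v_{\mathbf n,T})$, and Jensen's inequality concludes. ∎

### Proof of Proposition 3

Fix $\epsilon\in(0,1)$ and put $\nu=(2-\epsilon)\alpha\gamma_1$, choosing $\epsilon$ so that $\nu>1$ if $\beta=1$. Let $Y_t=\|\theta_t\|^2$ and $\rho_t=1-(2-\epsilon)\alpha\gamma_t+2l^2\gamma_t^2\ge1/2$. Expand the square in (4), using $\langle\bar g,\theta_t\rangle\ge\alpha Y_t$, $\|\bar g\|^2\le l^2Y_t$ and $2|\langle\widehat\xi,\theta_t\rangle|\le\epsilon\alpha Y_t+\|\widehat\xi\|^2/(\epsilon\alpha)$. We obtain

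$$Y_{t+1}\le\rho_tY_t-2\gamma_t\langle\Xi_t-\widehat\xi,\theta_t\rangle+C'\gamma_t\|\widehat\xi\|^2+4\gamma_t^2\|\Xi_t-\widehat\xi\|^2.$$

So $y_t=\mathbb EY_t$ satisfies

$$y_{t+1}\le\rho_ty_t+C'(\gamma_ta+\gamma_t^2b)\tag{19}$$

with $(a,b)=(v,\sigma^2/B)$.

For higher moments we use the following inequality of Rio [20]: if $s\ge2$, $X,Z\in L^s$ and $\mathbb E[Z\mid X]=0$, then $\|X+Z\|_{L^s}^2\le\|X\|_{L^s}^2+(s-1)\|Z\|_{L^s}^2$. It extends from real variables to vectors by taking inner products with an independent standard Gaussian vector.

Now let $y_t=\|Y_t\|_{L^s}$. Applying the inequality to the $B$ draws in turn,

$$\big\|\rho_tY_t-2\gamma_t\langle\Xi_t-\widehat\xi,\theta_t\rangle\big\|_{L^s}^2\le\rho_t^2y_t^2+\frac{16s\gamma_t^2G^2y_t}B\le\Big(\rho_ty_t+\frac{16s\gamma_t^2G^2}B\Big)^2.$$

The same inequality gives $\|\Xi_t-\widehat\xi\|_{L^{2s}}^2\le8sG^2/B$. It also gives $\|\widehat\xi\|_{L^{2s}}^2\le2sG^2/\kappa$, since $\widehat\xi$ is an average of means of $\kappa$ independent centered terms. Thus (19) holds with $(a,b)=(sG^2/\kappa,\,sG^2/B)$.

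It remains to unroll (19). Since $\sum_t\gamma_t^2<\infty$,

$$\prod_{u<i\le t}\rho_i\le C'\exp\Big(-\nu\sum_{u<i\le t}i^{-\beta}\Big).$$

For $\beta=1$, this is at most $C'((u+1)/t)^\nu$. For $\beta<1$, it decays faster than any power of $t$ when $u\le t/2$, and its sum against $\gamma_u$ is bounded. In both cases $y_t\le C'(a+bt^{-\beta}+R^2t^{-\beta'})$ for some $\beta'>1$. Finally, use $L(\theta_t)-L(0)\le lY_t/2$, and Markov's inequality with $s=\max(2,\log(1/\delta))$. ∎

### Proof of Theorem 2

*Part 1.* Take $H(x;\theta)=\frac\alpha2\|\theta\|^2+\langle\xi(x),\theta\rangle$, so that $\theta_{t+1}=(1-\alpha\gamma_t)\theta_t-\gamma_t\Xi_t$. Then $\bar\theta_T=-\alpha^{-1}\sum_{t\le T}c_t\Xi_t$ with deterministic $c_t\ge0$. Since $\prod_{u<t}(1-\alpha\gamma_u)\le t_0/(t+t_0-1)$, we have $\sum_tc_t\ge1-Tt_0/W\ge1/2$. Given the data, the $\Xi_t$ are i.i.d. with mean $\widehat\xi$. Hence

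$$2\alpha\,\mathcal E(\bar\theta_T)=\Big(\sum_tc_t\Big)^2v+\sum_tc_t^2\,\frac{\sigma^2-v}B\ge\frac14\Big(v+\frac{\sigma^2-v}{BT}\Big).$$

The last bracket is at least $\max(v,\sigma^2/(BT))\ge v_{\mathbf n,T}/2$, which proves the claim.

*Part 2.* Let $\mathbf j$ attain the maximum in (3). Set

$$n=\sum_kn_k,\qquad\zeta_k=(pn_k)^{-1/2}\in(0,1],\qquad\mu=\prod_k(\cot\zeta_k)^{j_k}.$$

Since $\cot\zeta\le1/\zeta$, we have $\mu^2\le p^{|\mathbf j|}\mathbf n^{\mathbf j}\le l_{\mathbf j}/l_0$. Let sample $k$ be uniform on an alphabet of size $N$, where $N\ge\max(2,\mu^2n)$ will be taken large. The $K$ alphabets are disjoint, and $\mathcal X$ is their union.

**Step 1: an encoding of the sample.** The parameter is $\theta=(z,y)$. Here $z\in\mathbb R^{\mathcal X}$, and $y=(y_A)_{A\subset\mathcal X}$ ranges over the subspace where $y_A=0$ for $|A|>n$. We use the product feature map of [21],

$$\phi(z)=\bigotimes_{a\in\mathcal X}(\cos z_a,\sin z_a),\qquad\text{that is,}\qquad\phi(z)_A=\prod_{a\in A}\sin z_a\prod_{a\notin A}\cos z_a.$$

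The vectors $\phi$, $\partial_a\phi$ and $\partial_a\partial_b\phi$ (over unordered pairs $a\ne b$) form an orthonormal family, and $\partial_a^2\phi=-\phi$. So the first and second derivatives of $\phi$ in any unit direction have norms at most $1$ and $\sqrt3$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\Psi(z,y)=\big\langle\,(1-\chi(\|y\|^2-1))\,y,\ \ \chi(\|z\|^2)\,\phi(z)\,\big\rangle.$$

Both factors and their first two directional derivatives are bounded by absolute constants. Hence there is an absolute $\epsilon\in(0,1]$ with $\epsilon\|\nabla^2\Psi\|_{\rm op}\le1/2$ everywhere. Also $\Psi(0)=0$ and $\nabla\Psi(0)=0$.

**Step 2: the kernel.** For $J\subset\mathcal X$ containing $j_k$ letters from alphabet $k$, let

$$Q_J(y)=\sum_{A:\,A\cap J=\emptyset}(y_A-\mu y_{A\cup J})^2\le2\|y\|^2+2\mu^2\sum_{A\supset J}y_A^2.\tag{20}$$

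Given an argument $x=(x_i^{(k)})$, let $Q(x;y)$ be the average of $Q_J(y)$ over all ways of selecting $j_k$ positions in each block $k$, where $J$ is the set of selected letters. A selection with a repeated letter contributes $0$.

With $(e_a)$ the standard basis of $\mathbb R^{\mathcal X}$, let $\psi(x)=\sum_k(n_k\zeta_k/d_k)\sum_{i\le d_k}e_{x_i^{(k)}}$ and $\bar z=\mathbb E\psi$. Note that $\|\bar z\|^2=\sum_kn_k^2\zeta_k^2/N$. The kernel is

$$H(x;\theta)=\alpha\|\theta\|^2-2\alpha\epsilon\Psi(z,y)-2\alpha\langle\psi(x)-\bar z,z\rangle+\frac{l_0}{16}Q(x;y).$$

**Step 3: the assumptions.** The Hessian of the first three terms lies between $\alpha\,\mathrm{Id}$ and $3\alpha\,\mathrm{Id}$, and $3\alpha\le l_0/2$. The last term is a nonnegative quadratic form. By (20), $Q\le4(l_{\mathbf j}/l_0)\|y\|^2$, so this term is $(l_{\mathbf j}/2)$-smooth. This proves strong convexity, and A₂ for all types $\mathbf i\ge\mathbf j$.

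Now condition on a set of arguments of type $\mathbf i\not\ge\mathbf j$. Every selection then contains a position that is integrated out, so $J\subset A$ has conditional probability at most $n/N$ whenever $|A|\le n$. By (20), the conditional mean of $Q$ is at most $4\|y\|^2$. The partial average of $H$ is therefore $l_0$-smooth, and A₂ holds for all types.

The gradient at the origin is $(-2\alpha(\psi(x)-\bar z),0)$, which is centered, so $\theta^*=0$. The $U$-statistic with kernel $\psi$ equals $z_S=\sum_k\zeta_k\sum_{i\le n_k}e_{X_i^{(k)}}$. Consequently

$$v=4\alpha^2\,\mathbb E\|z_S-\bar z\|^2=\frac{4\alpha^2K}p\Big(1-\frac1N\Big),\qquad\text{so}\qquad0<\frac{\lambda v}{\alpha^2}\le4Kl_0.\tag{21}$$

**Step 4: the empirical minimizer.** Suppose that all observations are distinct, which has probability tending to $1$ as $N\to\infty$. Let $\tilde y=\epsilon\phi(z_S)$. This vector is supported on sets of observed letters, so $(z_S,\tilde y)$ is a valid parameter.

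If $J$ consists of observed letters, then $\tilde y_{A\cup J}=\tilde y_A/\mu$ for every $A$ disjoint from $J$. Thus $Q_J$ and its gradient vanish at $\tilde y$.

Next, $\|z_S\|^2=K/p\ge1$ and $\|\tilde y\|\le1$, so the cutoffs in $\Psi$ equal $1$ and have zero gradient. Since $\phi\perp\partial_a\phi$, we get $\nabla\Psi(z_S,\tilde y)=(0,\phi(z_S))$.

It follows that $\nabla\widehat L_{\mathbf n}(z_S,\tilde y)=(2\alpha\bar z,0)$. By strong convexity,

$$\|\theta^*_{\mathbf n}-(z_S,\tilde y)\|\le2\|\bar z\|=O(N^{-1/2}).\tag{22}$$

**Step 5: its true risk.** Let $\bar Q(y)$ be the mean of $Q(x;y)$ over a fresh argument $x$. The function $\alpha\|\theta\|^2-2\alpha\epsilon\Psi$ is minimized at $0$, so $L(\theta)-L(0)\ge l_0\bar Q(y)/16$ for all $\theta$.

If $J$ contains no observed letter, then $Q_J(\tilde y)=\|\tilde y\|^2=\epsilon^2$. A fresh argument has distinct, unobserved letters with probability at least $1-d(n+d)/N$. Hence $\bar Q(\tilde y)\ge\epsilon^2(1-d(n+d)/N)$.

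By Step 3, the seminorm $\sqrt{\bar Q}$ is $2$-Lipschitz. Combining this with (22) and (21), we obtain for $N$ large enough

$$\mathcal E(\theta^*_{\mathbf n})\ge\frac{\epsilon^2l_0}{32}\ge\frac{\epsilon^2}{128K}\cdot\frac{\lambda v}{\alpha^2}.$$

**Step 6: convergence of SGD.** Expanding (4) around $\theta^*_{\mathbf n}$ shows that $a_t=\mathbb E\|\theta_t-\theta^*_{\mathbf n}\|^2$ satisfies $a_{t+1}\le(1-2\alpha\gamma_t+2l^2\gamma_t^2)a_t+O(\gamma_t^2)$. The implied constant is finite because the data take finitely many values. So $a_t\to0$ whenever $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, and $\bar\theta_T\to\theta^*_{\mathbf n}$ in mean square as well. Since $L$ is smooth, the expected risks converge, which proves (12). ∎
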